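# The Price of Stability for Concise Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalasani et al. (2020) asked that Integrated Gradients (IG) explanations be both *concise* and *stable*, and linked both properties to $\ell_\infty$-adversarial training of 1-layer networks. We show that no training method can guarantee both on tasks that need a hidden layer. We construct an explicit classification task on $\mathbb R^d$ that is solved robustly by two models: (1) a network with one hidden layer, whose IG vector moves by $O(\varepsilon)$ in $\ell_1$ under perturbations of size $\varepsilon$, and (2) a ReLU network whose IG vector has at most two non-zero entries. Nevertheless, *every* accurate model whose IG vector is approximately $k$-sparse has expected instability $\tilde\Omega(\min\{1,\varepsilon\sqrt{d/k}\})$. The $k$ features may depend on the input, and the model may have any depth, width and weights. We match this bound up to logarithmic factors, and match its infinitesimal version, $\Omega(\sqrt{d/k})$, up to a constant. At any fixed radius, stable explanations for this task need $\Omega(d/\log d)$ features.

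## 1 Introduction

A feature attribution explains a prediction $F(x)$ by giving a score to each input feature. We study two demands on these scores.

**Conciseness:** A few features should carry almost all of the attribution, so that a person can read the explanation. Different inputs may be explained by different features, so this is much weaker than asking for a model that uses few features.

**Stability:** A small perturbation of the input should change the attribution only slightly (Alvarez-Melis & Jaakkola, 2018).

Chalasani et al. (2020) proposed adversarial training (Madry et al., 2018) as a route to both. For 1-layer networks, they proved that its expected gradient step shrinks the weights of weak features, and that its objective equals natural training with an IG-stability regularizer. They also observed sparser attributions in deep networks, and presented their theory as a first step toward that setting. Any general guarantee of this kind needs a positive answer to an existence question:

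> If a task has an accurate and robust model, does it have an accurate model whose explanations are both concise and stable?

We show that the answer is no, even when each property can be had separately. Our contributions are as follows.

*A Lower Bound for All Models:* We give a task on which every locally Lipschitz model that beats random guessing by a constant faces a trade-off between conciseness and stability that is polynomial in the dimension (Theorem 1). Both properties are only required on average over the data.

*Matching Constructions:* On the same task, each property is achieved by a robust network, and the trade-off is attained for all sparsity levels above a constant (Theorem 2 and Corollary 3). Table 1 summarizes these results.

*Limits of the 1-Layer Theory:* For 1-layer networks with bounded $\ell_1$-norm, both properties are available with no dependence on $d$ (Proposition 4). So the obstruction appears with the first hidden layer. We also show that the stability regularizer of Chalasani et al. can underestimate true instability by a factor $\Omega(\sqrt d/\log d)$ (Corollary 5).

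| Model | Features in the explanation | Instability at radius $\varepsilon$ |
|---|---|---|
| Robust network with one hidden layer | $\le d$ | $O(\varepsilon)$ |
| Robust ReLU network | $\le 2$ | $O(1)$ |
| Best accurate model | approximately $k$ | $\tilde\Theta(\min\{1,\varepsilon\sqrt{d/k}\})$ |

*Table 1. All three rows refer to the same task.*

## 2 Setup and Assumptions

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn from a distribution $\mathcal D$. A model outputs a probability for the label $+1$. We make one assumption about it.

**Assumption MODEL-LIP.** *The model $F:\mathbb R^d\to[0,1]$ is locally Lipschitz.*

No bound on the Lipschitz constant is assumed. The *adversarial error* and the *advantage* of $F$ are
$$\mathrm{err}_\varepsilon(F)=\mathbb E\max_{\|\delta\|_\infty\le\varepsilon}\big|F(x+\delta)-\mathbf 1[y=1]\big|,\qquad \gamma(F)=\tfrac12-\mathrm{err}_0(F).$$
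For balanced labels, $\gamma(F)=\mathbb E[yF(x)]$.

We use Integrated Gradients (Sundararajan et al., 2017) with the zero baseline:
$$\mathrm{IG}(x)=x\odot\int_0^1\nabla F(\alpha x)\,d\alpha ,$$
where $\odot$ is the entrywise product. This is defined when $F$ is differentiable at $\alpha x$ for almost every $\alpha\in(0,1)$. We call such an $x$ *regular*. By the theorems of Rademacher and Fubini, Lebesgue-almost every point is regular.

### 2.1 Measuring conciseness and stability

**Definition TAIL.** Let $\tau_k(v)$ be the $\ell_1$-distance from $v$ to the set of vectors with at most $k$ non-zero entries. The mean attribution mass omitted by a $k$-feature explanation is
$$T_k(F)=\mathbb E\,\tau_k(\mathrm{IG}(x)).$$

**Definition INSTAB.** The instability at radius $\varepsilon$ is
$$S_\varepsilon(F)=\mathbb E\sup\big\{\|\mathrm{IG}(x')-\mathrm{IG}(x)\|_1:\ x'\text{ regular},\ \|x'-x\|_\infty<\varepsilon\big\}.$$
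For $F\in C^2$, its infinitesimal version is $L(F)=\mathbb E\|J(x)\|_{\infty\to1}$. Here $J$ is the Jacobian of $\mathrm{IG}$ and $\|J\|_{\infty\to1}=\max_{\|u\|_\infty\le1}\|Ju\|_1$.

The supremum in $S_\varepsilon$ is the stability measure that opens Section 5 of Chalasani et al. (2020). The entries of $\mathrm{IG}(x)$ sum to $F(x)-F(0)\in[-1,1]$. A constant value of $T_k$ or $S_\varepsilon$ is therefore of the same order as the whole quantity being explained.

### 2.2 The task

Let $n\ge3$ with $n+1$ a power of two, and let $d=2n+1$. Write $\mathsf H_m$ for the $m\times m$ Sylvester–Hadamard matrix, which has entries $\pm1$ and orthogonal rows. The block-diagonal matrix
$$H=n^{-1/2}\,\mathrm{diag}\big(\mathsf H_1,\mathsf H_2,\mathsf H_4,\dots,\mathsf H_{(n+1)/2}\big)$$
is $n\times n$ and invertible, and its entries are at most $n^{-1/2}$ in absolute value.

**Definition HAD-TASK.** Draw $r$ uniformly from $[1,2]$ and, independently, $t$ uniformly from $[-\frac12,\frac12]$. Given these, draw $n$ independent pairs $(s_i,z_i)\in[0,1]\times[-1,1]$ with density
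$$f_t(s,z)=\tfrac12\big(1+t(2s-1)z\big).$$
The example is
$$x=(x_0,p,q)=r\cdot(1,\ s,\ Hz),\qquad y=\mathrm{sgn}(t).$$

The label is the sign of the correlation between $s$ and $z$. The model sees $z$ only through a Hadamard transform, and $r$ acts as an overall brightness. For every $t$, each $s_i$ and each $z_i$ is uniform on its interval, and $f_t\ge\frac14$. Every feature has second moment at most $4$. The input has a density on $\mathbb R^d$, so it is regular almost surely.

## 3 A Lower Bound for Concise and Stable Explanations

**Theorem 1 (Conciseness–Stability Trade-off).** *On HAD-TASK, let $F$ satisfy MODEL-LIP and have advantage $\gamma>0$. Let $k\ge1$ be an integer and $\ell=\ln(2n^3)$.*

1. *For every $\varepsilon>0$,*
$$\gamma^2\le 20\,T_k(F)+2000\left(1+\frac{120\sqrt{(2k+\ell)\ell}}{\varepsilon\sqrt n}\right)S_\varepsilon(F).$$
2. *If $F\in C^2$, then*
$$\gamma^2\le 20\,T_k(F)+800\sqrt{k/n}\;L(F).$$

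The proof is in Sections B and C of the Supplement. It has two parts.

First, accuracy forces the attribution of the feature $p_i$ to depend on the latent variable $z_i$, in aggregate over $i$. This holds however the model behaves between the baseline and the data.

Second, redrawing one $z_i$ moves the input by only $O(n^{-1/2})$ in $\ell_\infty$. Redrawing the $k$ variables that a concise explanation points to should then change the explanation substantially, while moving the input by about $\sqrt{k/n}$. The difficulty is that the model chooses these variables after seeing the input. It may choose columns of $H$ that add up without cancellation, and it may change its choice as we perturb. We handle both problems with a reversible random walk that updates only variables in the current or proposed explanation.

### 3.1 Implications of Theorem 1

In this subsection $\mathrm{err}_0(F)\le\frac14$, and $c>0$ denotes an absolute constant.

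**Stable explanations need almost linearly many features.** If $\varepsilon\ge(\log d)/\sqrt d$ and $k=\lceil\varepsilon^2d/\log d\rceil$, then Part 1 gives $T_k(F)+S_\varepsilon(F)\ge c$.

**The Gini index stays away from 1.** Chalasani et al. measure sparseness by the Gini index of $|\mathrm{IG}(x)|$, which is at least $1-2/d$ for a 2-sparse vector. Suppose that $L(F)\le L_0$ and that $\|\mathrm{IG}(x)\|_1\le M_0$ almost surely. Then, for large $d$, the mean Gini index is at most $1-c/(M_0L_0^2)$ (Section F).

**Post-processing does not help.** Part 1 has an analogue for every sparse explainer that approximates IG in mean $\ell_1$-distance, whether or not IG itself is stable. Theorem 1 also holds for gradient $\times$ input. Section C.4 proves both statements.

## 4 Models that Attain the Bound

A lower bound of this kind would be unsurprising if the task had no robust model, or no stable explanation at all. The next theorem, proved in Section D, rules this out.

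**Theorem 2 (Matching Networks).** *For every $\eta\in(0,\frac14]$ there is $C=C(\eta)\ge2$ such that the following hold on HAD-TASK when $d\ge C$.*

1. *For each integer $k\in[C,d]$, there is a network $F_k$ that reads at most $k$ features, with one hidden layer of at most $k$ squaring units and a sigmoid output. It has $T_k(F_k)=0$, $\mathrm{err}_0(F_k)\le\eta$ and $L(F_k)\le C\sqrt{d/k}$. For $0<\varepsilon\le\frac12\sqrt{k/d}$,*
$$\mathrm{err}_\varepsilon(F_k)\le\eta+C\varepsilon\sqrt{d/k},\qquad S_\varepsilon(F_k)\le C\varepsilon\sqrt{d/k}.$$
2. *There is a ReLU network $F_*$ whose IG vector has at most two non-zero entries at every regular point. It is $C$-Lipschitz with respect to $\ell_\infty$. It satisfies $\mathrm{err}_\varepsilon(F_*)\le\eta+C\varepsilon$ for all $\varepsilon\ge0$, and $S_\varepsilon(F_*)\le C$ for $0<\varepsilon\le1$.*

Both $F_d$ and $F_*$ are robust at a radius that does not depend on $d$. The first has stable explanations and the second has concise ones.

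**Corollary 3 (The Price of Stability).** *Fix $\eta\in(0,\frac14]$, an integer $k\in[C(\eta),d]$ and $\varepsilon\in(0,1]$. Over all models with $\mathrm{err}_0(F)\le\eta$ and $T_k(F)\le\frac1{640}$,*
$$c\,\min\left\{1,\ \varepsilon\sqrt{\frac{d}{(k+\log d)\log d}}\right\}\ \le\ \inf_F S_\varepsilon(F)\ \le\ 2C(\eta)\min\left\{1,\ \varepsilon\sqrt{\frac dk}\right\},$$
*where $c>0$ is absolute. Over those that are also $C^2$,*
$$c\sqrt{d/k}\ \le\ \inf_F L(F)\ \le\ C(\eta)\sqrt{d/k}.$$

*Proof.* These models have $\gamma^2-20T_k\ge\frac1{32}$, so Theorem 1 gives the lower bounds. The network $F_k$ gives the upper bound on $L$, and the upper bound on $S_\varepsilon$ when $\varepsilon\le\frac12\sqrt{k/d}$. For larger $\varepsilon$, use $F_*$. ∎

## 5 What Is Special about 1-Layer Networks

Let $a(u)=1/(1+e^{-u})$. A standard sampling argument, given in Section E, shows that there is no dimension-dependent trade-off for 1-layer networks of bounded norm.

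**Proposition 4 (One Layer).** *Let $\mathcal D$ be any distribution with $\mathbb Ex_i^2\le4$ for all $i$, and let $F(x)=a(\langle w,x\rangle)$ with $\|w\|_1\le W$. For every $k\ge1$ there is a 1-layer network $F'$ with $T_k(F')=0$ such that, for all $\varepsilon>0$,*
$$\mathrm{err}_\varepsilon(F')\le\mathrm{err}_0(F)+W/\sqrt k+W\varepsilon,\qquad S_\varepsilon(F')\le(W+W^2)\,\varepsilon .$$

Theorems 1 and 2 show that this fails for tasks solved robustly by one hidden layer, even if $F'$ may be any model.

Chalasani et al. do not regularize $S_\varepsilon$ directly. They pass informally to the *Stable-IG regularizer* $\max_{\|x'-x\|_\infty\le\varepsilon}\|\mathrm{IG}^{\mathcal L_y}(x,x')\|_1$. Here $\mathrm{IG}^{\mathcal L_y}(x,x')=(x-x')\odot\int_0^1\nabla\mathcal L_y(x'+\alpha(x-x'))\,d\alpha$, and $\mathcal L_y$ is the loss for label $y$. For deep networks the two quantities can be far apart.

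**Corollary 5 (The Regularizer Does Not Certify Stability).** *Take $F_*$ from Theorem 2, and let $\mathcal L_y=|F_*-\mathbf 1[y=1]|$. Then $\|\mathrm{IG}^{\mathcal L_y}(x,x')\|_1\le C\|x-x'\|_\infty$ whenever the left side is defined. However, $S_\varepsilon(F_*)\ge c$ for every $\varepsilon\ge(\log d)/\sqrt d$.*

*Proof.* The loss is $F_*$ or $1-F_*$, so $\|\nabla\mathcal L_y\|_1\le C$ wherever the gradient exists. The second claim is Theorem 1 with $k=2$. ∎

## 6 Related Work

**Adversarial training and attributions.** Our question and our notion of stability come from Chalasani et al. (2020). Chen et al. (2019) develop related attribution regularizers. Lunk et al. (2026) carry the study of sparseness to two-layer ReLU networks. They prove that minimizers of a variant of adversarial training converge, along subsequences, to Bayes classifiers that minimize an average gradient norm plus a Barron term. Bhusal et al. (2026) pursue sparse and stable maps together. They prove stability upper bounds for single-layer models, and report an empirical trade-off between sparseness and stability relative to changes in the output. These works do not bound what all accurate models can achieve.

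**Negative results.** Ghorbani et al. (2019) show that the explanations of particular trained networks are fragile. Fokkema et al. (2023) show that continuity of attributions can conflict with recourse. Bilodeau et al. (2024) show that complete and linear attributions can fail to reveal local model behavior. Xu et al. (2012) prove that sparse learning algorithms are unstable, and Caraker et al. (2026) prove an impossibility theorem for feature rankings. In those two papers, stability refers to changing the training sample or the model, and not the input. We know of no earlier lower bound that trades attribution sparseness against input stability over all accurate models.

**Techniques.** The task adapts Forrelation (Aaronson, 2010). Playing small Hadamard entries against a bound on mixed second derivatives is an idea from Raz & Tal (2019). Our matrix estimate is the mixed-norm inequality of Littlewood (1930). The potential in Section C is a continuous analogue of that of Hart & Mas-Colell (1989).

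That reversible walks spread only diffusively is the principle of Markov type (Ball, 1992; Naor et al., 2006). We prove the version we need using exponential conjugation as in Davies (1987) and localization as in Takeda (1989). The network $F_*$ uses the extension formula of McShane (1934), and Proposition 4 uses Maurey's sampling argument (Pisier, 1981).

## 7 Conclusion

Conciseness and stability are compatible for 1-layer networks of bounded norm, but they can conflict on a task that one hidden layer solves robustly. On our task, the best mean local Lipschitz constant of a $k$-feature explanation is $\Theta(\sqrt{d/k})$. This is consistent with the sparseness gains measured on image benchmarks. It shows that a theorem promising both properties for deep networks must assume more about the data than the existence of a robust classifier.

We leave open whether the logarithms in Corollary 3 are necessary, and whether another robustly solvable task has a price polynomially larger than $\sqrt{d/k}$.

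## References

- Aaronson, S. BQP and the polynomial hierarchy. *STOC*, 2010.
- Alvarez-Melis, D. and Jaakkola, T. On the robustness of interpretability methods. *ICML Workshop on Human Interpretability in Machine Learning*, 2018.
- Ball, K. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.
- Bhusal, D., Alam, M. T., and Rastogi, N. Training for trustworthy saliency maps: Adversarial training meets feature-map smoothing. arXiv:2603.07302, 2026.
- Bilodeau, B., Jaques, N., Koh, P. W., and Kim, B. Impossibility theorems for feature attribution. *PNAS*, 2024.
- Caraker, D., Arnold, B., and Rhoads, D. The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492, 2026.
- Chalasani, P., Chen, J., Roy Chowdhury, A., Jha, S., and Wu, X. Concise explanations of neural networks using adversarial training. *ICML*, 2020. arXiv:1810.06583.
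- Chen, J., Wu, X., Rastogi, V., Liang, Y., and Jha, S. Robust attribution regularization. *NeurIPS*, 2019.
- Davies, E. B. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 1987.
- Fokkema, H., de Heide, R., and van Erven, T. Attribution-based explanations that provide recourse cannot be robust. *JMLR*, 2023.
- Ghorbani, A., Abid, A., and Zou, J. Interpretation of neural networks is fragile. *AAAI*, 2019.
- Hart, S. and Mas-Colell, A. Potential, value, and consistency. *Econometrica*, 1989.
- Littlewood, J. E. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, 1930.
- Lunk, Y., Krasnopolsky, A. Y., Garreau, D., and Bungert, L. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
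- McShane, E. J. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- Naor, A., Peres, Y., Schramm, O., and Sheffield, S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Raz, R. and Tal, A. Oracle separation of BQP and PH. *STOC*, 2019.
- Sundararajan, M., Taly, A., and Yan, Q. Axiomatic attribution for deep networks. *ICML*, 2017.
- Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- Takeda, M. On a martingale method for symmetric diffusion processes and its applications. *Osaka J. Math.*, 1989.
- Xu, H., Caramanis, C., and Mannor, S. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE TPAMI*, 2012.

---

# Supplement

## A Discussion of Assumptions

**The task.** The lower bound uses only that $H$ is invertible with entries bounded by $n^{-1/2}$. The blocks of different sizes make it tight for all $k$ at once. The proof also uses that $r$ and $t$ range over intervals, so some inputs lie near the decision boundary. Translating the task gives the same results for any other fixed baseline.

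**The measures.** Both $T_k$ and $S_\varepsilon$ are means of unnormalized attributions. We make no claim about medians, normalized maps or DeepSHAP.

**Sizes.** The constants in Theorem 1 are not optimized, and the result should be read asymptotically. The network $F_*$ has size exponential in $d$.

## B An Inequality for Sparse Vector Fields on the Cube

For $\sigma\in\Omega=\{0,1\}^n$, let $\sigma^i$ be $\sigma$ with bit $i$ flipped. Expectations over $\sigma$ are uniform.

**Lemma 6.** *Let $n\ge2$, $K\ge1$, $\ell=\ln(2n^3)$ and $R=5\sqrt{(K+\ell)\ell}$. Suppose that $A,X:\Omega\to\mathbb R^n$ satisfy:*

- *each $A(\sigma)$ has at most $K$ non-zero entries;*
- *$\|X(\sigma)-X(\sigma^i)\|_\infty\le1$ for all $\sigma$ and $i$.*

*Put $\rho(\sigma,\sigma')=\|X(\sigma)-X(\sigma')\|_\infty$ and*
$$o(\sigma)=\max\{\|A(\sigma')-A(\sigma)\|_1:\rho(\sigma,\sigma')\le3R\}.$$
*Then*
$$D:=\sum_{i=1}^n\mathbb E\,|A_i(\sigma)-A_i(\sigma^i)|\ \le\ 40\,\mathbb E\,o(\sigma).$$

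*Proof.* Call the edge $\{\sigma,\sigma^i\}$ *open* if $A_i$ is non-zero at one or both of its ends. Choose such an end as the *owner* of the edge. Each vertex owns at most $K$ edges, and only open edges contribute to $D$.

For a non-empty $U\subseteq\Omega$, define the *$U$-walk* $\sigma_0,\dots,\sigma_n$ as follows. The start $\sigma_0$ is uniform on $U$. At step $j$, draw $i_j$ uniformly from $[n]$. If the edge at $\sigma_{j-1}$ in direction $i_j$ is open and has both ends in $U$, cross it with probability $\frac12$. Otherwise stay.

The transition matrix for each direction is symmetric. Hence every $\sigma_j$ is uniform on $U$, even conditionally on $(i_1,\dots,i_n)$. Also, the law of $(\sigma_0,i_1,\sigma_1,\dots,i_n,\sigma_n)$ is invariant under reversal.

**Step 1: the walk rarely travels far.** Let $\mathcal E$ be the event $\max_{j\le n}\rho(\sigma_0,\sigma_j)>R$. We claim that for every $U$,
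$$\Pr[\mathcal E]\le 1/n. \tag{1}$$

Let $f$ be a coordinate of $X$ or its negative, and let $0\le\lambda\le\frac14$. On $L^2(U)$ with the uniform probability measure, define
$$(\mathcal P_ig)(\sigma)=\mathbb E\big[e^{\lambda(f(\sigma')-f(\sigma))}g(\sigma')\big],$$
where $\sigma'$ is the result of one step from $\sigma$ in direction $i$. If that edge cannot be crossed, then $(\mathcal P_ig)(\sigma)=g(\sigma)$.

Consider an edge that can be crossed, with owner $\sigma$. Put $g_0=g(\sigma)$, $g_1=g(\sigma^i)$, $\vartheta=\lambda(f(\sigma^i)-f(\sigma))$ and $b=(1+e^{2\vartheta})/4\in(0,1)$. The values of $\mathcal P_ig$ at the two ends are $(g_0+e^\vartheta g_1)/2$ and $(g_1+e^{-\vartheta}g_0)/2$. By Cauchy–Schwarz, their squares sum to
$$b\,(g_1+e^{-\vartheta}g_0)^2\le g_1^2+\frac{b\,e^{-2\vartheta}}{1-b}\,g_0^2=g_1^2+\left(1+\frac{4\sinh^2\vartheta}{3-e^{2\vartheta}}\right)g_0^2\le g_1^2+(1+4\lambda^2)\,g_0^2 .$$
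The last step uses $|\vartheta|\le\lambda\le\frac14$, which gives $\sinh^2\vartheta\le1.1\lambda^2$ and $3-e^{2\vartheta}\ge1.3$.

The excess $4\lambda^2g_0^2$ involves only the owner. Summing over all edges gives
$$\frac1n\sum_i\|\mathcal P_ig\|^2\le\Big(1+\frac{4K\lambda^2}n\Big)\|g\|^2 .$$
By convexity, $\mathcal P=\frac1n\sum_i\mathcal P_i$ satisfies $\|\mathcal P\|^2\le1+4K\lambda^2/n$. So for $j\le n$,
$$\mathbb E\,e^{\lambda(f(\sigma_j)-f(\sigma_0))}=\langle1,\mathcal P^j1\rangle\le e^{2K\lambda^2}.$$

Take $\lambda=\frac14\sqrt{\ell/(K+\ell)}$. Then $2K\lambda^2\le\ell/8$ and $\lambda R=5\ell/4$. Markov's inequality gives $\Pr[f(\sigma_j)-f(\sigma_0)>R]\le e^{-\ell}=1/(2n^3)$. A union bound over the $2n$ choices of $f$ and the $n$ times proves (1).

**Step 2: a weighted version.** For $W:\Omega\to[0,\infty)$, let $W^+(\sigma)=\max\{W(\sigma'):\rho(\sigma,\sigma')\le R+1\}$. We claim that the $\Omega$-walk satisfies
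$$\mathbb E\big[W(\sigma_0)\mathbf 1_{\mathcal E}\big]\le\tfrac1n\,\mathbb E\,W^+ . \tag{2}$$

Since $\{W^+>u\}$ is the $(R+1)$-neighborhood of $\{W>u\}$, integrating over $u\ge0$ reduces the claim to the case $W=\mathbf 1_Z$ with $Z\ne\emptyset$. Let $U$ be the $(R+1)$-neighborhood of $Z$.

Start the $\Omega$-walk and the $U$-walk at the same point of $Z$, with the same randomness. While the current vertex is within distance $R$ of the start, all of its neighbors lie in $U$. So the two walks agree up to and including the first time the distance exceeds $R$. By (1) for the $U$-walk, $\Pr[\sigma_0\in Z,\ \mathcal E]\le\frac{|U|}{2^n}\cdot\frac1n$. This is (2).

**Step 3: adding up the increments.** From now on we use the $\Omega$-walk. Put $\Delta_j=|A_{i_j}(\sigma_j)-A_{i_j}(\sigma_{j-1})|$. Let $\chi_j$ indicate that $i_j$ occurs exactly once among $i_1,\dots,i_n$. Conditioning on the indices gives
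$$\sum_{j=1}^n\mathbb E[\chi_j\Delta_j]=\Big(1-\frac1n\Big)^{n-1}\frac D2\ \ge\ \frac D{2e}. \tag{3}$$

Let $\mathcal G_j$ be the event that $\rho(\sigma_0,\sigma_{j-1})\le R$ and $\rho(\sigma_j,\sigma_n)\le R$. Take $W(\sigma)=\max_i|A_i(\sigma)-A_i(\sigma^i)|$. Then $\Delta_j\le\min\{W(\sigma_{j-1}),W(\sigma_j)\}$. Also $W^+\le2o$, because $R+2\le3R$. Apply (2) to the walk running forward from time $j$, and to the walk running backward from time $j-1$. This gives
$$\mathbb E[\Delta_j\mathbf 1_{\mathcal G_j^c}]\le\tfrac4n\,\mathbb Eo. \tag{4}$$

On $\mathcal G_j$ we use the triangle inequality
$$\Delta_j\le|A_{i_j}(\sigma_{j-1})-A_{i_j}(\sigma_0)|+|A_{i_j}(\sigma_0)-A_{i_j}(\sigma_n)|+|A_{i_j}(\sigma_n)-A_{i_j}(\sigma_j)| .$$

- For the first term, replace $\mathcal G_j$ by the larger event $\rho(\sigma_0,\sigma_{j-1})\le R$. The index $i_j$ is uniform and independent of $(\sigma_0,\sigma_{j-1})$. So this term contributes at most $\frac1n\mathbb Eo$ for each $j$.
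- By reversal, the third term also contributes at most $\frac1n\mathbb Eo$ for each $j$.
- If some $\mathcal G_j$ holds, then $\rho(\sigma_0,\sigma_n)\le2R+1\le3R$. The indices $i_j$ with $\chi_j=1$ are distinct. So the middle terms, multiplied by $\chi_j\mathbf 1_{\mathcal G_j}$ and summed over $j$, total at most $o(\sigma_0)$.

Combining these bounds with (3) and (4) yields $D/(2e)\le(4+1+1+1)\,\mathbb Eo$. Since $14e<40$, the lemma follows. ∎

## C Proof of Theorem 1

### C.1 Accuracy forces attributions to depend on $z$

Let $x^{(i)}$ be the input obtained by redrawing $z_i$ from its conditional density $f_t(s_i,\cdot)$, with all other latent variables fixed. It has the same law as $x$. For an $\mathbb R^n$-valued field $A$, put
$$I(A)=\sum_{i=1}^n\mathbb E\,|A_i(x)-A_i(x^{(i)})| .$$

**Lemma 7.** *Let $\Psi$ be an integrable $\mathbb R^d$-valued function of $x$, and let $A$ consist of its $n$ entries corresponding to the features $p_1,\dots,p_n$. Then*
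$$\gamma^2\le10\,\mathbb E\|\mathrm{IG}(x)-\Psi(x)\|_1+10\,I(A).$$

*Proof.* Define the potential
$$\Phi(x)=\int_0^1\frac{F(\alpha x)-F(0)}\alpha\,d\alpha .$$
On each ball about the origin, $\Phi$ inherits the Lipschitz constant of $F$. By dominated convergence, $\Phi$ is differentiable at every regular $x$, and
$$\mathrm{IG}(x)=x\odot\nabla\Phi(x). \tag{5}$$
For any $\xi\in\mathbb R^d$ we have $\Phi(r\xi)=\int_0^r(F(\alpha\xi)-F(0))\,d\alpha/\alpha$. So $h(r,t)=\mathbb E[\Phi(x)\mid r,t]$ is $C^1$ in $r$, with
$$r\,\partial_rh=\mathbb E[F(x)\mid r,t]-F(0).$$
It is also a polynomial in $t$.

We first show that $h$ varies with $t$. Let $\omega(r)=\min\{1,\frac2\gamma(r-1),\frac2\gamma(2-r)\}$. Since $\gamma\le\frac12$, we have $\mathbb E[1-\omega(r)]=\gamma/2$ and $|(r\omega)'|\le1+4/\gamma\le5/\gamma$. Also $\mathbb E[\omega(r)y]=0$ and $\omega(1)=\omega(2)=0$. Using $|yF|\le1$ and then integrating by parts in $r$,
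$$\frac\gamma2\le\mathbb E\big[\omega(r)\,y\,(F(x)-F(0))\big]=-\mathbb E\big[(r\omega)'\,y\,h(r,t)\big].$$
For each fixed $r$,
$$\big|\mathbb E_t[y\,h(r,t)]\big|=\left|\int_0^{1/2}\big(h(r,t)-h(r,-t)\big)\,dt\right|\le\frac12\int_{-1/2}^{1/2}|\partial_th|\,dt .$$
Therefore
$$\mathbb E\,|\partial_th(r,t)|\ge\gamma^2/5. \tag{6}$$

Next we express $\partial_th$ through IG. Note that
$$\partial_tf_t(s,z)=\tfrac12(2s-1)z=-\partial_s\big[\tfrac12s(1-s)z\big].$$
Differentiate the product density $\prod_if_t(s_i,z_i)$ in $t$, and integrate the $i$-th term by parts in $s_i$. This is valid because $\Phi$ is Lipschitz on the support, and the boundary terms vanish. By (5), $s_i\,\partial_{s_i}[\Phi(x)]=\mathrm{IG}_{p_i}(x)$ almost everywhere. Hence, for almost every $(r,t)$,
$$\partial_th=\sum_{i=1}^n\mathbb E\big[\mathrm{IG}_{p_i}(x)\,V_i\mid r,t\big],\qquad V_i=\frac{(1-s_i)z_i}{2f_t(s_i,z_i)} .$$

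We have $|V_i|\le2$. Given all latent variables except $z_i$, the mean of $V_i$ is $\int_{-1}^1\frac12(1-s_i)z\,dz=0$. It follows that $\mathbb E[A_i(x^{(i)})V_i\mid r,t]=0$. Subtracting these zero terms gives
$$\mathbb E|\partial_th|\le2\sum_i\mathbb E\,|\mathrm{IG}_{p_i}(x)-A_i(x^{(i)})|\le2\,\mathbb E\|\mathrm{IG}-\Psi\|_1+2I(A).$$
Combining this with (6) proves the lemma. ∎

### C.2 From approximate to exact sparseness

**Lemma 8.** *Define $\Pi(v)_i=\mathrm{sgn}(v_i)\,(|v_i|-\tau_k(v)/k)_+$. Then $\Pi(v)$ has at most $2k$ non-zero entries, and*
$$\|v-\Pi(v)\|_1\le2\tau_k(v),\qquad\|\Pi(v)-\Pi(v')\|_1\le5\|v-v'\|_1 .$$

*Proof.* Outside the $k$ entries of largest magnitude, the total mass is $\tau_k(v)$. At most $k$ of these remaining entries can exceed $\tau_k(v)/k$, which proves sparseness.

Next, $\|v-\Pi(v)\|_1=\sum_i\min\{|v_i|,\tau_k(v)/k\}$. The $k$ largest entries contribute at most $\tau_k(v)$, and so do the rest.

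Finally, $\Pi(v)$ and $\Pi(v')$ differ in at most $4k$ entries. In each one the difference is at most $|v_i-v_i'|+|\tau_k(v)-\tau_k(v')|/k$. Since $\tau_k$ is the distance to a set, it is 1-Lipschitz in $\ell_1$. ∎

We now take $\Psi=\Pi\circ\mathrm{IG}$, with $A$ as in Lemma 7. The two lemmas give
$$\gamma^2\le20\,T_k(F)+10\,I(A). \tag{7}$$

### C.3 Bounding $I(A)$

*Proof of Part 1.* Condition on $(r,t,s)$. Let $\theta_1,\dots,\theta_n$ be independent and uniform on the circle $\mathbb R/2\mathbb Z$. The distance $|\theta_i|$ from $\theta_i$ to $0$ is uniform on $[0,1]$. We generate $z_i$ as the quantile of $f_t(s_i,\cdot)$ at level $|\theta_i|$. Since $f_t\ge\frac14$, this is a 4-Lipschitz function of $\theta_i$. Write $x[\theta]$ for the resulting input.

Let $N$ be the least integer exceeding $120\sqrt{(2k+\ell)\ell}/(\varepsilon\sqrt n)$. Draw $\xi$ uniformly from $[-1,1]^n$, independently of everything else.

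Replacing $\theta_i$ by $\theta_i+\xi_i$ redraws $z_i$ independently. Split this move into $N$ equal steps. By rotation invariance the steps have the same law, so
$$I(A)\le N\sum_i\mathbb E\,\big|A_i(x[\theta])-A_i(x[\theta+\xi_ie_i/N])\big| . \tag{8}$$

For $\sigma\in\{0,1\}^n$, put $x_\sigma=x[\theta+\sigma\odot\xi/N]$. For each fixed $\sigma$, the point $\theta+\sigma\odot\xi/N$ is uniform and independent of $\xi$. This has two consequences. First, each $x_\sigma$ has the law of $x$, so almost surely all $2^n$ points are regular. Second, when $\sigma_i=0$, the pair $(x_\sigma,x_{\sigma^i})$ has the law of the pair in the $i$-th term of (8).

Only the $q$-block of $x_\sigma$ depends on $\sigma$. Flipping one bit changes one $z_i$ by at most $4/N$, so it changes $q=rHz$ by at most $8/(N\sqrt n)$ in $\ell_\infty$. We can therefore apply Lemma 6 with $K=2k$ to the field $\sigma\mapsto A(x_\sigma)$, taking $X(\sigma)$ to be $N\sqrt n/8$ times the $q$-block of $x_\sigma$. If $\rho(\sigma,\sigma')\le3R$, then
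$$\|x_\sigma-x_{\sigma'}\|_\infty\le\frac{120\sqrt{(2k+\ell)\ell}}{N\sqrt n}<\varepsilon .$$
By Lemma 8, $o(\sigma)$ is at most 5 times the supremum in Definition INSTAB at $x_\sigma$. Averaging Lemma 6 over $(r,t,s,\theta,\xi)$ and using (8), we get
$$I(A)\le200\,N\,S_\varepsilon(F).$$
Substituting this in (7) proves Part 1. ∎

*Proof of Part 2.* Now $\mathrm{IG}$ is $C^1$, so $A$ is locally Lipschitz and has a Jacobian $J^A$ almost everywhere. By Lemma 8, $\|J^A\|_{\infty\to1}\le5\|J\|_{\infty\to1}$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. So $J^A$ has at most $2k$ non-zero rows almost everywhere.

Khinchin's inequality states that $\mathbb E|\sum_i\epsilon_ic_i|\ge\|c\|_2/\sqrt2$ for independent uniform signs $\epsilon_i$ (Szarek, 1976). Applying it to each column gives
$$\|J^A\|_{\infty\to1}\ge\mathbb E_\epsilon\sum_j\Big|\sum_i\epsilon_iJ^A_{ij}\Big|\ge\frac1{\sqrt2}\sum_j\Big(\sum_i(J_{ij}^A)^2\Big)^{1/2}\ge\frac1{2\sqrt k}\sum_{i,j}|J^A_{ij}| .$$

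By the chain rule, $|\partial_{z_i}A_i|\le\frac2{\sqrt n}\sum_j|J^A_{ij}|$. The conditional density of $z_i$ is at least $\frac14$, so
$$\mathbb E|A_i(x)-A_i(x^{(i)})|\le\mathbb E\int_{-1}^1|\partial_{z_i}A_i|\,dz_i\le4\,\mathbb E|\partial_{z_i}A_i| .$$
Summing over $i$ gives $I(A)\le80\sqrt{k/n}\,L(F)$. Substituting this in (7) proves Part 2. ∎

### C.4 Two extensions

**Other sparse explainers.** Let $\Psi$ be any integrable explainer with at most $2k$ non-zero entries at each point. Define $S_\varepsilon(\Psi)$ by putting $\Psi$ in place of $\mathrm{IG}$ in Definition INSTAB. The proof of Part 1 gives $I(A)\le40N\,S_\varepsilon(\Psi)$, with no need for Lemma 8. By Lemma 7,
$$\gamma^2\le10\,\mathbb E\|\mathrm{IG}-\Psi\|_1+400\,N\,S_\varepsilon(\Psi).$$

**Gradient $\times$ input.** For the attribution $x\odot\nabla F(x)$, call $x$ regular if $F$ is differentiable there, and take $\Phi=F$. Then $\gamma=\mathbb E[yh]\le\frac12\mathbb E|\partial_th|$, which implies (6). The rest of the proof is unchanged.

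## D Proof of Theorem 2

Fix a block $B\subseteq[n]$ of $H$, of size $m$. Put $O=\mathsf H_m/\sqrt m$, which is orthogonal, and $\kappa=\sqrt{n/m}\ge1$. For an input $x=(x_0,p,q)$, define
$$u=p_B,\qquad v=\kappa\,q_B,\qquad Q(u,v)=\frac{18}m\langle Ou,v\rangle .$$
On the data, $u=rs_B$ and $v=rOz_B$. Hence $Q(u,v)=r^2\hat t$, where $\hat t=\frac{18}m\sum_{i\in B}s_iz_i$. Since $\mathbb E[s_iz_i\mid t]=t/18$ and the terms are independent given $t$,
$$\mathbb E|\hat t-t|\le18/\sqrt m. \tag{9}$$

The sigmoid satisfies $|a'|\le\frac14$ and $|a''|\le1$. For $\beta\ge1$ and $\mu\ge1$,
$$\big|a(\beta\mu t)-\mathbf 1[y=1]\big|\le e^{-\beta|t|},\qquad\mathbb E\,e^{-\beta|t|}\le2/\beta. \tag{10}$$

### D.1 The networks $F_k$

Let $m$ be the largest power of two with $2m\le k$. Since $k\le d$, the matrix $H$ has a block of size $m$. Since $m>k/4$, we have $\kappa\le\sqrt{2d/k}$. Define
$$F_k(x)=a(\beta\,Q(u,v)).$$
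This model reads $2m\le k$ features, so $T_k(F_k)=0$. The identity $4\langle Ou,v\rangle=\|Ou+v\|_2^2-\|Ou-v\|_2^2$ realizes it with $2m$ squaring units.

By (9) and (10), $\mathrm{err}_0(F_k)\le2/\beta+18\beta/\sqrt m$. Take $\beta=4/\eta$. Then the error is at most $\eta$ once $k\ge C(\eta)$.

Let $g(x)=x\odot\nabla_xQ$. Its entries sum to $2Q$, and its non-zero part is $\frac{18}m(u\odot O^{\top}v,\ v\odot Ou)$. Since $Q$ is homogeneous of degree two,
$$\mathrm{IG}(x)=\psi(Q)\,g(x),\qquad\psi(Q)=\beta\int_0^1\alpha\,a'(\beta\alpha^2Q)\,d\alpha ,$$
where $|\psi|\le\beta/8$ and $|\psi'|\le\beta^2/4$.

Let $x$ be a data point and $\|x'-x\|_\infty\le\varepsilon\le\frac12\sqrt{k/d}$, so that $\kappa\varepsilon\le1$. Then $\|u\|_2,\|v\|_2\le2\sqrt m$, and each of $u,v$ moves by at most $\kappa\varepsilon\sqrt m$ in $\ell_2$. Cauchy–Schwarz gives
$$\|g(x)\|_1\le144,\qquad\|g(x')-g(x)\|_1\le180\,\kappa\varepsilon .$$
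In particular, $Q$ changes by at most $90\kappa\varepsilon$. It follows that
$$|F_k(x')-F_k(x)|\le23\,\beta\kappa\varepsilon,\qquad\|\mathrm{IG}(x')-\mathrm{IG}(x)\|_1\le3300\,\beta^2\kappa\varepsilon .$$
These are the required bounds on $\mathrm{err}_\varepsilon$ and $S_\varepsilon$. Letting $\varepsilon\to0$ gives the bound on $L$. ∎

### D.2 The network $F_*$

**Construction.** Use the largest block, so that $m=(n+1)/2$ and $\kappa\le\sqrt2$. Let $M\ge1$, and let $\pi$ clip each coordinate of $\mathbb R^{2m}$ to $[-M,M]$. On $[-M,M]^{2m}$, Cauchy–Schwarz shows that $Q$ is $36M$-Lipschitz with respect to $\ell_\infty$. So $G_0=a(\beta Q)$ is $\Lambda$-Lipschitz there, with $\Lambda=9\beta M$.

Choose a finite $\ell_\infty$-net $\mathcal N$ of this box with radius $1/(\beta\Lambda)$, and define
$$G(w)=\min_{b\in\mathcal N}\big\{G_0(b)+\Lambda\|\pi w-b\|_\infty\big\}.$$
The Lipschitz bound and the net property give
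$$G_0(\pi w)\le G(w)\le G_0(\pi w)+2/\beta, \tag{11}$$
so $0<G\le3$. Put
$$P(x)=\begin{cases}x_0\,G\big((u,v)/x_0\big)&\text{if }x_0>0,\\0&\text{otherwise,}\end{cases}\qquad F_*=\min\{1,P\}.$$
Writing $x_0^+=\max\{x_0,0\}$, we have for all $x$
$$P(x)=\min_{b\in\mathcal N}\Big\{x_0^+G_0(b)+\Lambda\max_j\Big|\max\big\{-Mx_0^+,\min\{Mx_0^+,(u,v)_j\}\big\}-x_0^+b_j\Big|\Big\}.$$
Thus $P$ is continuous, piecewise linear and positively homogeneous of degree one, and $F_*$ is a ReLU network.

**Conciseness and the Lipschitz bound.** The function $G$ is built by minima and maxima from finitely many affine functions, each depending on at most one coordinate. Wherever $G$ is differentiable, its gradient equals that of one of these pieces. So at most one $\partial_jG(w)$ is non-zero. For that $j$ we have $|\partial_jG(w)|\le\Lambda$ and, because of the clipping, $|w_j|\le M$.

Suppose that $P$ is differentiable at $x$. If $x_0\le0$, then $x$ minimizes $P$, so $\nabla P(x)=0$. Otherwise put $w=(u,v)/x_0$. Then
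$$|\partial_{x_0}P|=|G(w)-\langle w,\nabla G(w)\rangle|\le3+M\Lambda .$$
At most one other partial derivative of $P$ is non-zero, and its magnitude is at most $\sqrt2\Lambda$. Therefore $F_*$ is $(3+M\Lambda+\sqrt2\Lambda)$-Lipschitz with respect to $\ell_\infty$, and
$$\|x\odot\nabla P(x)\|_1\le x_0^+\,(3+2M\Lambda). \tag{12}$$

Now let $x$ be regular. Since $F_*=P$ near the origin, $P$ is differentiable at $\alpha x$ for some $\alpha>0$. By homogeneity, it is differentiable along the whole open ray, with constant gradient. Hence
$$\mathrm{IG}(x)=\frac{x\odot\nabla P(x)}{\max\{1,P(x)\}},$$
which has at most two non-zero entries. Every point within distance 1 of the data has $x_0\le3$. So (12) gives $S_\varepsilon(F_*)\le6(3+2M\Lambda)$ for $\varepsilon\le1$.

**Accuracy.** On the data, $w=(s_B,Oz_B)$ and $Q(w)=\hat t$. Clipping does not affect $s_B$. The $z_i$ are independent and uniform on $[-1,1]$, so each entry $\zeta$ of $Oz_B$ has $\mathbb E\zeta^4\le1$. Since $(|\zeta|-M)_+\le\zeta^2/M$, we get $\mathbb E\|w-\pi w\|_2^2\le m/M^2$. By Cauchy–Schwarz,
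$$\mathbb E|Q(\pi w)-\hat t|\le18/M .$$

Because $x_0\in[1,2]$, we have $|F_*(x)-\mathbf 1[y=1]|\le2\,|G(w)-\mathbf 1[y=1]|$. Together with (9), (10) and (11), this gives
$$\mathrm{err}_0(F_*)\le\frac8\beta+9\beta\Big(\frac1M+\frac1{\sqrt m}\Big).$$
Take $\beta=16/\eta$ and $M=36\beta/\eta$. Then the error is at most $\eta$ once $m\ge M^2$. The bound on $\mathrm{err}_\varepsilon$ follows from the Lipschitz bound. ∎

## E Proof of Proposition 4

We may assume $w\ne0$. Draw $k$ indices $i_1,\dots,i_k$ independently, choosing $i$ with probability $|w_i|/\|w\|_1$. Put
$$w'=\frac{\|w\|_1}k\sum_{j=1}^k\mathrm{sgn}(w_{i_j})\,e_{i_j}.$$
This vector is $k$-sparse, has $\|w'\|_1\le W$, and has mean $w$. Averaged over the indices and over $x$, the quantity $\langle w'-w,x\rangle^2$ is at most $4W^2/k$. Fix indices that achieve this bound, and let $F'(x)=a(\langle w',x\rangle)$. Then $T_k(F')=0$, and the error bound follows from $|a'|\le\frac14$.

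For $F'$ we have $\mathrm{IG}(x)=\varphi(\langle w',x\rangle)\,w'\odot x$, where $\varphi(u)=\int_0^1a'(\alpha u)\,d\alpha$. Here $|\varphi|\le\frac14$ and $|\varphi'|\le\frac12$. Since $\mathbb E\|w'\odot x\|_1\le2W$,
$$S_\varepsilon(F')\le\tfrac14W\varepsilon+\tfrac12W\varepsilon\cdot2W\le(W+W^2)\,\varepsilon .\qquad∎$$

## F The Gini Index

Let $v_1^*\ge\dots\ge v_d^*$ be the absolute entries of $v\ne0$. The Gini index used by Chalasani et al. (2020), rewritten for decreasing order, satisfies
$$1-\mathrm{Gini}(v)=\frac2{d\,\|v\|_1}\sum_{j=1}^d\Big(j-\frac12\Big)v_j^*\ \ge\ \frac{2k\,\tau_k(v)}{d\,\|v\|_1}.$$
We set $\mathrm{Gini}(0)=1$.

Suppose that $\mathrm{err}_0(F)\le\frac14$, that $L(F)\le L_0$, and that $\|\mathrm{IG}(x)\|_1\le M_0$ almost surely. Take $k=\lfloor n/(25600L_0)^2\rfloor$, and assume $d$ is large enough that $k\ge1$. Then $800\sqrt{k/n}\,L(F)\le\frac1{32}$, so Part 2 of Theorem 1 gives $T_k(F)\ge\frac1{640}$. Hence
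$$\mathbb E\big[1-\mathrm{Gini}(\mathrm{IG}(x))\big]\ \ge\ \frac{k}{320\,d\,M_0}\ \ge\ \frac{c}{M_0L_0^2}$$
for an absolute constant $c>0$. ∎
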